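# Outage Capacity of Phase-Optimized Rayleigh Product Channels: a Symmetry Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the scatterers of a Rayleigh product MIMO channel belong to reconfigurable surfaces, their phases can be matched to each fading realization. The capacity is then the global maximum of a nonconvex random function. This paper finds the limiting distribution of that maximum about its mean. The model has a fixed number of i.i.d. Rayleigh hops, no direct path, a fixed signal-to-noise ratio, and continuous or uniformly quantized phases. When all dimensions grow in proportion to $N$, the optimized capacity equals a sum of independent single-hop capacities plus a deterministic term, up to an error that vanishes in mean square. It is therefore asymptotically Gaussian, with a closed-form variance strictly below that for fixed phases. The mean increases by order $\sqrt N$ nats, with a constant that is not determined here. The Gaussian limit extends to smooth linear spectral statistics and to water-filling. If the surfaces have comparable sizes and are much larger than two comparable, growing antenna arrays, the variance tends to zero. The key step shows that every phase selection rule respecting the symmetries of the channel is sensitive to small changes of the fading.

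## I. Introduction

A Multi-Input Multi-Output (MIMO) link that passes through layers of scatterers is modeled by a product of independent Gaussian matrices [1], [2]. Under slow fading, its performance is governed by the distribution of the capacity. The same product describes a link carried by reconfigurable intelligent surfaces, with one difference: each scatterer applies a phase shift that can be chosen after the channel has been measured.

For fixed phases the distribution is well understood. Zheng *et al.* [1] obtained the variance of the two-hop capacity from second order freeness and proved a Central Limit Theorem (CLT). Zhang and Song [3] included spatial correlation, and Gorin and Sun [4] treated spectral fluctuations of longer products. Large-system analyses such as [5] choose the phases from the channel statistics, which has no effect under i.i.d. fading. For phases adapted to the realization, there are iterative algorithms [6], Ising formulations [7], and obstructions to closed-form solutions [8]. Distributional results exist for single-stream beamforming [9].

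We know of no limit law for the optimized capacity when the number of streams grows. The maximum is taken over exponentially many configurations and lies far outside the range of the fixed-phase CLT. We show that its fluctuation nevertheless has a simple structure. For i.i.d. Rayleigh hops with proportionally growing dimensions $n_0,\dots,n_L$, it is asymptotically Gaussian with variance
$$
\sigma_*^2=-\sum_{\ell=1}^L\log\Big(1-\frac{m^2}{n_{\ell-1}n_\ell}\Big),
$$
where $m$ solves one polynomial equation. Optimization keeps the fluctuation caused by each hop separately and removes all fluctuation caused by their relative alignment.

The optimization resembles a spin glass ground state problem, and we use Chatterjee's link between reduced variance and chaos of the maximizer [10]. For $p$-spin models, ground state chaos was proved by Chen, Handschy and Lerman [11] and by Eldan [12], both using the Parisi formula. Here chaos is derived from symmetry alone, so a non-Gaussian objective with several layers can be treated. The argument combines contractions in Wiener chaos [13] with the device of bounding eigenvalues through their multiplicities, familiar from Sarnak and Xue [14].

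Section II describes the model, and Section III states the limit theorems. Section IV proves the chaos estimate and the main result. Section V treats the outage capacity and large surfaces, and Section VI concludes. The Appendices contain the remaining proofs.

*Notations.* $\mathrm{Tr}$ and $\mathrm{tr}$ are the trace and the normalized trace. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\mathbf X,\mathbf X'\rangle=2\,\mathrm{Re}\,\mathrm{Tr}(\mathbf X^\dagger\mathbf X')$. Positive constants $c,C$ do not depend on the system size.

## II. Phase-Optimized Rayleigh Product Channels

### A. Channel Model

There are $L\ge2$ hops, $n_0=T$ transmit antennas, $n_L=R$ receive antennas, and $n_j$ scatterers in layer $j$ for $1\le j<L$. The hops $\mathbf G=(\mathbf G_1,\dots,\mathbf G_L)$ are independent, and $\mathbf G_\ell$ is $n_\ell\times n_{\ell-1}$ with i.i.d. $\mathcal{CN}(0,1)$ entries.

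The phase alphabet $\mathbb A$ is either the set of $K$-th roots of unity, $K\ge2$, or the unit circle. A *configuration* $\mathbf D=(\mathbf D_1,\dots,\mathbf D_{L-1})$ consists of diagonal matrices with diagonal entries in $\mathbb A$. It produces the channel
$$
\mathbf H_{\mathbf D}=\frac{\mathbf G_L\mathbf D_{L-1}\mathbf G_{L-1}\cdots\mathbf D_1\mathbf G_1}{\sqrt{n_1\cdots n_L}}.\tag{1}
$$
The model of [1] is the case $L=2$, $\mathbf D=\mathbf I$. The *overlap* of two configurations in layer $j$ is $q_j=\mathrm{tr}(\mathbf D_j\mathbf D_j'^\dagger)$.

### B. Signal Model and Channel Capacity

The received vector is $\mathbf y=\mathbf H_{\mathbf D}\mathbf x+\mathbf n$ with $\mathbf n\sim\mathcal{CN}(0,\mathbf I)$. We assume:

- **A1)** The receiver knows $\mathbf G$ and sets $\mathbf D$.
- **A2)** Each codeword sees one realization of $\mathbf G$.
- **A3)** As in [1], $\mathbf x\sim\mathcal{CN}(0,\gamma\mathbf I)$ with $\gamma>0$.

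The capacity of a configuration and the optimized capacity are
$$
\mathcal I_{\mathbf D}=\log\det(\mathbf I+\gamma\mathbf H_{\mathbf D}\mathbf H_{\mathbf D}^\dagger),\qquad \mathcal I^*=\max_{\mathbf D}\mathcal I_{\mathbf D}.
$$
The outage capacity $\mathcal I^*_{\rm out}$ is the $P_{\rm out}$-quantile of $\mathcal I^*$. If the transmitter also knows the channel, A3 is replaced by water-filling, which gives the quantity studied in [6]:
$$
\mathcal I^{\rm wf}=\max_{\mathbf D}\ \max_{\boldsymbol\Sigma\succeq0,\ \mathrm{Tr}\boldsymbol\Sigma\le\gamma T}\log\det(\mathbf I+\mathbf H_{\mathbf D}\boldsymbol\Sigma\mathbf H_{\mathbf D}^\dagger).
$$

Call $\varphi:[0,\infty)\to\mathbb R$ *admissible* if $\varphi'$ is bounded and Lipschitz, and put $F_{\mathbf D}=\mathrm{Tr}\,\varphi(\mathbf H_{\mathbf D}\mathbf H_{\mathbf D}^\dagger)$. The capacity corresponds to $\varphi(x)=\log(1+\gamma x)$. We omit the subscript when $\mathbf D=\mathbf I$.

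## III. Statistics of the Optimized Capacity

Unless stated otherwise, limits refer to the regime
$$
N\to\infty,\qquad n_i/N\to\rho_i\in(0,\infty),\qquad L,\gamma,\mathbb A,\varphi\ \text{fixed}.\tag{2}
$$

### A. Fixed Phases

Let $\mathbf X=\mathbf G_k\cdots\mathbf G_j$. By [2], the spectral distribution of $\mathbf X\mathbf X^\dagger/N^{k-j+1}$ has a deterministic limit. For $t$ of order $N^{-(k-j+1)}$, in probability,
$$
\mathrm{Tr}\big[t\mathbf X\mathbf X^\dagger(\mathbf I+t\mathbf X\mathbf X^\dagger)^{-1}\big]=m(t)+o(N),\qquad m(t)=t\prod_{i=j-1}^k\big(n_i-m(t)\big),\tag{3}
$$
where $m(t)$ is the positive root below all these $n_i$.

Let $m\in(0,\min_i n_i)$ be the unique solution of
$$
m=\frac{\gamma}{n_1\cdots n_L}\prod_{i=0}^L(n_i-m).\tag{4}
$$
To the hops $j,\dots,k$ we attach the capacity
$$
\mathcal I_{j:k}=\log\det(\mathbf I+\kappa_{j:k}\mathbf X\mathbf X^\dagger),\qquad\kappa_{j:k}=\frac{m}{\prod_{i=j-1}^k(n_i-m)}.
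$$
Thus $m(\kappa_{j:k})=m$ and $\mathcal I_{1:L}=\mathcal I$. Put $a_i=m/(n_i-m)$ and $\alpha_\ell=a_0+\dots+a_\ell$.

**Lemma 1.** *In the regime (2):*

*(a) $\mathrm{Var}\big(\mathbb E[\mathcal I\,|\,\mathbf G_j,\dots,\mathbf G_k]-\mathcal I_{j:k}\big)\to0$.*

*(b) $\mathrm{Var}\,\mathcal I_{\ell:\ell}=-\log\big(1-m^2/(n_{\ell-1}n_\ell)\big)+o(1)$, and $\mathrm{Var}\,\mathcal I=\sigma^2+o(1)$, where*
$$
\sigma^2=-\sum_{\ell=1}^L\log\Big(1-\frac m{n_\ell}\,\frac{\alpha_{\ell-1}}{1+\alpha_{\ell-1}}\Big)=\log\frac{\prod_{i=0}^L(1+a_i)}{1+\alpha_L}.\tag{5}
$$

*Proof.* See Appendix A. ∎

This lemma uses standard methods. For $L=2$ and $R=T$, (5) agrees with [1, Prop. 3], whose parameter is $\omega_r=-a_0$.

### B. Optimized Phases

All phases can be absorbed into hops other than $\mathbf G_\ell$. Hence
$$
Z_\ell=\mathbb E[F_{\mathbf D}\,|\,\mathbf G_\ell]-\mathbb EF_{\mathbf D}
$$
does not depend on $\mathbf D$. Let $Z=Z_1+\dots+Z_L$.

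For water-filling, let $\mu$ be the limiting spectral distribution of $\mathbf H^\dagger\mathbf H$, and let $\nu_0$ solve $\int(\nu_0-1/x)_+\,d\mu(x)=\gamma$. Define the admissible function $\varphi_\nu$ by $\varphi_\nu(0)=0$ and $\varphi_\nu'(x)=(\nu x-1)_+/(\nu x^2)$.

**Proposition 1 (Main result).** *Let $\varphi$ be admissible and $M=\max_{\mathbf D}F_{\mathbf D}$. In the regime (2),*
$$
\mathbb E(M-\mathbb EM-Z)^2\to0,\tag{6}
$$
*and $\mathbb Ee^{\imath t(M-\mathbb EM)}-e^{-t^2\mathrm{Var}(Z)/2}\to0$ for every real $t$. Both statements also hold for $M=\mathcal I^{\rm wf}$, with $Z$ formed from $\varphi=\varphi_{\nu_0}$.*

*Proof.* See Section IV. ∎

**Proposition 2 (CLT for the optimized capacity).** *In the regime (2), there are deterministic numbers $c_N$ such that*
$$
\mathcal I^*-c_N-\sum_{\ell=1}^L\log\det\Big(\mathbf I+\frac{m\,\mathbf G_\ell\mathbf G_\ell^\dagger}{(n_{\ell-1}-m)(n_\ell-m)}\Big)\to0\quad\text{in }L^2.\tag{7}
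$$
*Moreover, $\mathrm{Var}\,\mathcal I^*=\sigma_*^2+o(1)$ and $(\mathcal I^*-\mathbb E\mathcal I^*)/\sigma_*$ converges in law to $\mathcal N(0,1)$, where*
$$
\sigma_*^2=-\sum_{\ell=1}^L\log\Big(1-\frac{m^2}{n_{\ell-1}n_\ell}\Big).\tag{8}
$$
*The difference $\sigma^2-\sigma_*^2$ has a strictly positive limit.*

*Proof.* Combine Proposition 1 with Lemma 1 for $j=k=\ell$. For the last claim, note that $m/n_{\ell-1}=a_{\ell-1}/(1+a_{\ell-1})$. So (8) is obtained from the sum in (5) by replacing $\alpha_{\ell-1}$ with $a_{\ell-1}$, which is smaller by at least $a_0$ when $\ell\ge2$. ∎

The variance (8) is the same for one-bit and continuous phases. By (7), once $c_N$ is known, the singular values of the separate hops determine the value of the nonconvex optimum to within $o(1)$ nats. The gain from optimization, in contrast, is unbounded.

**Proposition 3.** *In the regime (2), $c\sqrt N\le\mathbb E\mathcal I^*-\mathbb E\mathcal I\le C\sqrt N$ for all large $N$.*

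*Proof.* See Appendix E. ∎

## IV. Symmetry and Chaos of the Optimal Phases

Let $\hat{\mathbf G}$ be an independent copy of $\mathbf G$, and put $\mathbf G^u=u\mathbf G+\sqrt{1-u^2}\,\hat{\mathbf G}$ for $0\le u\le1$. Write $\nabla_\ell=\partial/\partial\overline{\mathbf G}_\ell$. For real, locally Lipschitz $f,h$ with square integrable gradients, the Gaussian covariance identity [10], [13] reads
$$
\mathrm{Cov}(f,h)=\int_0^1\sum_{\ell}\mathbb E\big\langle\nabla_\ell f(\mathbf G),\nabla_\ell h(\mathbf G^u)\big\rangle\,du.\tag{9}
$$
It implies the Poincaré inequality. To apply it to a maximum, we must compare the maximizers at $\mathbf G$ and $\mathbf G^u$.

### A. Symmetry Forces Chaos

**Lemma 2.** *Let a finite group act by orthogonal maps $\mathbf O_g$ on $\mathbb R^p$ and by unitary maps $\mathbf U_g$ on $V=\mathbb C^n$. Let $\mathbf Y$ be a measurable map from $\mathbb R^p$ to positive semidefinite matrices of trace one, with $\mathbf Y(\mathbf O_g\mathbf z)=\mathbf U_g\mathbf Y(\mathbf z)\mathbf U_g^\dagger$. For standard Gaussian $\mathbf z$, let $\mathbf Y_k$ be the Hermite component of degree $k$, and let $w_k=\mathbb E\,\mathrm{Tr}\,\mathbf Y_k^2$.*

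*Suppose that, for $0\le r\le k$, every nonzero invariant subspace of $V\otimes(\mathbb C^p)^{\otimes r}$ has dimension at least $d$. Then $w_k\le3^k/\sqrt d$.*

*Proof.* The matrix $\mathbf Y_k$ is Hermitian. By orthogonality of the Hermite components and the assumptions on $\mathbf Y$,
$$
w_k=\mathbb E\,\mathrm{Tr}(\mathbf Y\mathbf Y_k)\le\mathbb E\|\mathbf Y_k\|\le(\mathbb E\,\mathrm{Tr}\,\mathbf Y_k^4)^{1/4}.\tag{10}
$$

Write $(\mathbf Y_k)_{st}=I_k(\Lambda_{st})$, a multiple Wiener integral with symmetric kernel $\Lambda_{st}\in(\mathbb C^p)^{\otimes k}$. Then $w_k=k!\,\|\Lambda\|_F^2$. For multi-indices $\mathbf i$ and $\mathbf j$ of lengths $k-r$ and $r$, define
$$
(\mathbf M_r)_{(s,\mathbf i),(t,\mathbf j)}=\Lambda_{st}(\mathbf i,\mathbf j).
$$
Uniqueness of the Hermite expansion and the equivariance of $\mathbf Y$ give
$$
\mathbf M_r(\mathbf U_g\otimes\mathbf O_g^{\otimes r})=(\mathbf U_g\otimes\mathbf O_g^{\otimes(k-r)})\mathbf M_r.
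$$
The eigenspaces of $\mathbf M_r^\dagger\mathbf M_r$ are therefore invariant, and each eigenvalue has multiplicity at least $d$. The eigenvalues sum to $\|\Lambda\|_F^2$, so
$$
\|\mathbf M_r\mathbf M_r^\dagger\|_F^2\le\|\Lambda\|_F^4/d.\tag{11}
$$

The product formula for multiple integrals [13] gives
$$
(\mathbf Y_k^2)_{ss'}=\sum_{r=0}^kr!\binom kr^2I_{2k-2r}\Big(\sum_t\Lambda_{st}\otimes_r\Lambda_{ts'}\Big),
$$
where $\otimes_r$ contracts $r$ indices. Since $\Lambda_{ts'}=\overline{\Lambda_{s't}}$, the kernels in the $r$-th term are the entries of $\mathbf M_r\mathbf M_r^\dagger$. Integrals of different orders are orthogonal, and symmetrization does not increase norms. Hence, by (11),
$$
\mathbb E\,\mathrm{Tr}\,\mathbf Y_k^4=\mathbb E\|\mathbf Y_k^2\|_F^2\le\frac{\|\Lambda\|_F^4}{d}\sum_{r=0}^kr!^2\binom kr^4(2k-2r)!.
$$
By the same product formula, the sum is the fourth Gaussian moment of the monic Hermite polynomial of degree $k$. Hypercontractivity bounds it by $9^kk!^2$. Now (10) gives $w_k^4\le9^kw_k^2/d$. ∎

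We next describe the symmetries of (1). If $\mathbb A$ is the circle, take $K=2$. Let $\mathfrak G$ be the finite group of tuples
$$
\mathbf U_\ell=\mathbf E_\ell\boldsymbol\Pi_\ell,\qquad\mathbf U'_\ell=\mathbf E'_\ell\boldsymbol\Pi_{\ell-1}\qquad(1\le\ell\le L),
$$
where $\boldsymbol\Pi_i$ is an $n_i\times n_i$ permutation matrix and $\mathbf E_\ell,\mathbf E'_\ell$ are diagonal matrices of $K$-th roots of unity. It acts by
$$
\mathbf G_\ell\mapsto\mathbf U_\ell\mathbf G_\ell\mathbf U_\ell'^\dagger,\qquad\mathbf D_j\mapsto\mathbf U'_{j+1}\mathbf D_j\mathbf U_j^\dagger.
$$
This action preserves the law of $\mathbf G$, the set of configurations, and the singular values of $\mathbf H_{\mathbf D}$.

**Definition 1.** A *rule* is a measurable, possibly randomized, choice of a configuration given $\mathbf G$. It is *equivariant* if, for all $g\in\mathfrak G$, its output law at $g\mathbf G$ is the image under $g$ of its output law at $\mathbf G$.

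An equivariant maximizing rule always exists. Take a measurable maximizer $\mathbf D^0$ and output $g^{-1}\mathbf D^0(g\mathbf G)$ with $g$ uniform on $\mathfrak G$.

**Proposition 4 (Chaos).** *Apply any equivariant rule to $\mathbf G$ and to $\mathbf G^u$, with independent randomization. For arbitrary dimensions and $1\le j<L$, the overlap of the two outputs satisfies*
$$
\mathbb E|q_j|^2\le2\,d^{-(1-u)/4},\qquad d=\min(n_{j-1},n_j).\tag{12}
$$

*Proof.* Let $\mathbf v$ be the diagonal of $\overline{\mathbf D}_j/\sqrt{n_j}$ for the output $\mathbf D$, and put $\mathbf Y(\mathbf G)=\mathbb E[\mathbf v\mathbf v^\dagger\,|\,\mathbf G]$. Mehler's formula gives
$$
\mathbb E|q_j|^2=\mathbb E\,\mathrm{Tr}\big[\mathbf Y(\mathbf G)\mathbf Y(\mathbf G^u)\big]=\sum_kw_ku^k,\qquad\sum_kw_k\le1.
$$

Consider the subgroup of $\mathfrak G$ in which all diagonal factors other than $\mathbf E_j,\mathbf E'_j$ are identities. It maps $\mathbf v$ to $\mathbf U_j\mathbf v$, so $\mathbf Y$ is equivariant as in Lemma 2, with $\mathbf z$ the rescaled real coordinates of $\mathbf G$.

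The pairs $(\mathbf E_j,\mathbf E_j')$ form an abelian subgroup, whose characters are indexed by $(\mathbf e,\mathbf e')\in\mathbb Z_K^{n_j}\times\mathbb Z_K^{n_{j-1}}$. On $V$ its characters are $(\boldsymbol\delta_s,0)$, with $\boldsymbol\delta_s$ a coordinate vector. On $\mathbb C^p$, which is spanned by the entries of $\mathbf G$ and their conjugates, they are $0$ and $\pm(\boldsymbol\delta_s,-\boldsymbol\delta_t)$.

Every character occurring in $V\otimes(\mathbb C^p)^{\otimes r}$ therefore has coordinate sum $1$ modulo $K$. So one of $\mathbf e,\mathbf e'$ is nonzero, and it has at most $r+1$ nonzero coordinates. If $r+1<d$, that vector is not constant, and the permutations $\boldsymbol\Pi_j,\boldsymbol\Pi_{j-1}$ carry the character to at least $d$ distinct characters.

A nonzero invariant subspace contains a joint eigenvector of the abelian subgroup, and hence $d$ linearly independent ones. Lemma 2 gives $w_k\le3^k/\sqrt d$ when $k+1<d$. For $k+1\ge d$ this bound is trivial.

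Consequently $\sum_kw_k6^{-k}\le2/\sqrt d$. With $\theta=(1-u)/2$ we have $u\le6^{-\theta}$. Hölder's inequality yields $\sum_kw_ku^k\le(2/\sqrt d)^\theta$, which implies (12). ∎

*Remark.* The argument also applies to the Sherrington–Kirkpatrick ground state energy $\max_{\mathbf s\in\{\pm1\}^n}n^{-1/2}\sum_{i,j}z_{ij}s_is_j$, $n\ge2$. Use signed permutations. The characters that occur have odd support of size at most $2r+1$, so (12) holds with $d=n$. The real form of (9) then bounds the variance by $n\int_0^1\mathbb Eq^2\,du\le8n/\log n$. This is an explicit form of the $o(n)$ bound of [11], [12].

### B. Proof of Proposition 1

Let $\mathbf G'_i=u_i\mathbf G_i+\sqrt{1-u_i^2}\,\hat{\mathbf G}_i$ with arbitrary $u_i\in[0,1]$, and define
$$
\Gamma^\ell_{\mathbf D,\mathbf D'}(\mathbf G,\mathbf G')=\big\langle\nabla_\ell F_{\mathbf D}(\mathbf G),\nabla_\ell F_{\mathbf D'}(\mathbf G')\big\rangle.
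$$
We use two couplings. One is $\mathbf G'=\mathbf G^u$. The other, written $\tilde{\mathbf G}$, has $u_\ell=u$ and $u_i=0$ for $i\ne\ell$. Averaging over the other hops shows that, for all fixed $\mathbf D,\mathbf D'$,
$$
\mathbb E\big[\Gamma^\ell_{\mathbf D,\mathbf D'}(\mathbf G,\tilde{\mathbf G})\,\big|\,\mathbf G_\ell,\mathbf G_\ell^u\big]=\big\langle\nabla_\ell Z(\mathbf G),\nabla_\ell Z(\mathbf G^u)\big\rangle.\tag{13}
$$
Denote the mean of (13) by $h_\ell(u)$.

**Lemma 3.** *In the regime (2), uniformly in $(u_i)$,*
$$
\mathbb E\sup_{\mathbf D,\mathbf D'}|\Gamma^\ell_{\mathbf D,\mathbf D'}|\le C,\qquad\mathbb E\sup_{\mathbf D,\mathbf D'}\big|\Gamma^\ell_{\mathbf D,\mathbf D'}-\mathbb E\Gamma^\ell_{\mathbf D,\mathbf D'}\big|\le C\sqrt{\frac{\log N}{N}}.
$$

**Lemma 4.** *Fix $u$. In the regime (2), along any sequence of deterministic pairs $\mathbf D,\mathbf D'$ with $\max_j|q_j|\to0$,*
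$$
\mathbb E\Gamma^\ell_{\mathbf D,\mathbf D'}(\mathbf G,\mathbf G^u)-h_\ell(u)\to0.
$$

These lemmas are proved in Appendices B and C.

Let $\mathbf D^*$ and $\mathbf D^{*u}$ be the outputs of an equivariant maximizing rule at $\mathbf G$ and $\mathbf G^u$. The function $M$ is locally Lipschitz. Wherever it is differentiable,
$$
\nabla_\ell M(\mathbf G)=\nabla_\ell F_{\mathbf D}(\mathbf G)\big|_{\mathbf D=\mathbf D^*},\tag{14}
$$
because $M-F_{\mathbf D}\ge0$ vanishes there. For $M=\mathcal I^{\rm wf}$, Appendix D proves (14) up to an error that vanishes in $L^2$, which suffices below.

Fix $u<1$. By Lemma 3, we may replace $\Gamma^\ell_{\mathbf D^*,\mathbf D^{*u}}(\mathbf G,\mathbf G^u)$ by the bounded deterministic function $(\mathbf D,\mathbf D')\mapsto\mathbb E\Gamma^\ell_{\mathbf D,\mathbf D'}$ evaluated at $(\mathbf D^*,\mathbf D^{*u})$. By Proposition 4, all overlaps of this pair lie below a deterministic null sequence with probability tending to one. Lemma 4 therefore gives
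$$
\mathbb E\big\langle\nabla_\ell M(\mathbf G),\nabla_\ell M(\mathbf G^u)\big\rangle=h_\ell(u)+o(1).\tag{15}
$$
Next, Lemma 3 for the coupling $\tilde{\mathbf G}$, together with (13), gives
$$
\mathbb E\big\langle\nabla_\ell M(\mathbf G),\nabla_\ell Z(\mathbf G^u)\big\rangle=\mathbb E\Gamma^\ell_{\mathbf D^*,\mathbf I}(\mathbf G,\tilde{\mathbf G})+o(1)=h_\ell(u)+o(1).\tag{16}
$$

Apply (9) with $f=h=M-Z$. The pair $(\mathbf G,\mathbf G^u)$ is exchangeable, so by (15) and (16) each term of the integrand is $h_\ell-2h_\ell+h_\ell+o(1)$. The integrand is bounded, and dominated convergence proves (6).

It remains to show that $Z$ is asymptotically Gaussian. Put
$$
\tau=\int_0^1\sum_\ell\mathbb E\big[\langle\nabla_\ell Z(\mathbf G),\nabla_\ell Z(\mathbf G^u)\rangle\,\big|\,\mathbf G\big]\,du.
$$
By (9), $\mathbb E\tau=\mathrm{Var}\,Z$, and $\chi(t)=\mathbb Ee^{\imath tZ}$ satisfies $\chi'(t)=-t\,\mathbb E[\tau e^{\imath tZ}]$. By (13) and Lemma 3, $\mathbb E|\tau-\mathbb E\tau|\to0$. Thus $\chi'(t)=-t\,\mathrm{Var}(Z)\chi(t)+o(1)$ locally uniformly. Integrating this equation and using (6) completes the proof. ∎

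## V. Outage Capacity and Channel Hardening

### A. Outage Capacity

Taking quantiles in Proposition 2 gives the following.

**Corollary 1.** *In the regime (2), for fixed $P_{\rm out}\in(0,1)$,*
$$
\mathcal I^*_{\rm out}=\mathbb E\mathcal I^*+\sigma_*\sqrt2\,\mathrm{erf}^{-1}(2P_{\rm out}-1)+o(1).
$$

The fixed-phase variance therefore overstates the rate margin needed below the mean. For example, let $L=2$, $T=R$, $n_1=4R$ and $\gamma=16/7$. Then $m=R/2$, so that $\sigma^2=\log(16/11)\approx0.375$ while $\sigma_*^2=2\log(16/15)\approx0.129$.

The difference grows with depth. If all $n_i=N$, then $x=m/N$ solves $x=\gamma(1-x)^{L+1}$. Letting $L\to\infty$ after $N\to\infty$ gives $x\sim(\log L)/L$, and hence
$$
\sigma^2\sim\log L,\qquad\sigma_*^2\sim(\log L)^2/L.
$$
The fixed-phase variance diverges, whereas the optimized variance vanishes.

### B. Large Surfaces

As the layers become large relative to the arrays, (5) tends to the Rayleigh value $-\log(1-m^2/(RT))>0$, while (8) tends to zero. The next bound shows that the variance vanishes however fast the surfaces grow.

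**Proposition 5.** *Let $S\ge N\ge2$ and $\delta>0$. Suppose that $T,R\in[\delta N,N]$ and $n_1,\dots,n_{L-1}\in[\delta S,S]$. Then*
$$
\mathrm{Var}\,\mathcal I^*\le C\Big(\frac1{\log N}+\sqrt{\frac NS}\Big),
$$
*where $C$ depends only on $\delta,\gamma,L$.*

*Proof.* See Appendix F. ∎

If $N\to\infty$ and $S/N\to\infty$, Chebyshev's inequality gives $\mathcal I^*_{\rm out}-\mathbb E\mathcal I^*\to0$ for every fixed $P_{\rm out}\in(0,1)$. This difference is in total nats, without normalization by the number of antennas.

## VI. Conclusions

For large i.i.d. Rayleigh product channels with proportional dimensions, the phase-optimized capacity is asymptotically Gaussian, and its variance is a sum of single-hop terms. This determines the gap between the ergodic and outage capacities. The proof never locates the optimal phases and uses only their equivariance.

The mean gain has been determined only up to constant factors, and no convergence rate is given in Proposition 1. Spatial correlation and direct paths alter the symmetry group and are not covered.

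## Appendix A: Proof of Lemma 1

Throughout the Appendices we use that, in the regime (2), $\|\mathbf G_i\|/\sqrt N$ has bounded moments and exceeds a suitable constant with probability at most $e^{-cN}$.

*(a)* Fix $j<k$. Put $n=n_k$, $w=n-m$ and $\mathbf X=\sqrt{\kappa_{j:k}}\,\mathbf G_{k-1}\cdots\mathbf G_j$, so that $\sqrt N\|\mathbf X\|$ has bounded moments. Let $\mathbf g_i$ be the rows of $\mathbf G_k$. Let $\mathbf V=(\mathbf I+\mathbf X^\dagger\mathbf G_k^\dagger\mathbf G_k\mathbf X)^{-1}$, and let $\mathbf V_i$ be the same matrix with $\mathbf g_i$ removed. With $b_i=(1+\mathbf g_i\mathbf X\mathbf V_i\mathbf X^\dagger\mathbf g_i^\dagger)^{-1}$, the Sherman–Morrison formula gives
$$
\mathbf g_i\mathbf X\mathbf V=b_i\,\mathbf g_i\mathbf X\mathbf V_i,\qquad\sum_i(1-b_i)=\mathrm{Tr}(\mathbf I-\mathbf V).
$$

The quadratic form in $b_i$ differs from $\mathrm{Tr}(\mathbf X\mathbf V\mathbf X^\dagger)$ by $O(N^{-1/2})$ in every $L^p$, so the $b_i$ are asymptotically equal. The second identity and (3) then give $b_i-w/n\to0$ in every $L^p$. Also, $1/b_i$ has bounded moments.

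The derivative of $\mathcal I_{j:k}$ with respect to $\overline{\mathbf X}$ is
$$
\mathbf G_k^\dagger\mathbf G_k\mathbf X\mathbf V=\frac wn\sum_i\mathbf g_i^\dagger\mathbf g_i\mathbf X\mathbf V_i+\mathbf G_k^\dagger\,\mathrm{diag}\Big(1-\frac w{nb_i}\Big)\mathbf G_k\mathbf X\mathbf V.
$$
Let $\mathbf J$ and $\mathbf V_0$ be the averages of this derivative and of $\mathbf V$ over $\mathbf G_k$. Since $\|\mathbf G_k\mathbf X\mathbf V\|\le1/2$ and $\|\mathbf V_i-\mathbf V\|_F\le1$, we get $\mathbf J=w\mathbf X\mathbf V_0+\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|_F=o(N)$ in every $L^p$. Eliminating $\mathbf V_0$ by means of $\mathbf X^\dagger\mathbf J=\mathbf I-\mathbf V_0$ yields
$$
\mathbf J=w\mathbf X(\mathbf I+w\mathbf X^\dagger\mathbf X)^{-1}+(\mathbf I+w\mathbf X\mathbf X^\dagger)^{-1}\boldsymbol\Delta.
$$

The first term is the derivative of $\mathcal I_{j:k-1}$, because $w\kappa_{j:k}=\kappa_{j:k-1}$. The differential of $\mathbf X$ with respect to any one hop has norm $O(1/N)$ in every $L^p$. The Poincaré inequality therefore gives
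$$
\mathrm{Var}\big(\mathbb E[\mathcal I_{j:k}\,|\,\mathbf G_j,\dots,\mathbf G_{k-1}]-\mathcal I_{j:k-1}\big)\to0.
$$
Taking adjoints removes the first hop in the same way. Conditional expectation does not increase variance, so iteration proves (a).

*(b)* We use the following case of the CLT in [15]. Let $\mathbf G$ be an $n\times n'$ standard complex Gaussian matrix with $n\asymp n'$. Let $\mathbf B\succeq0$ be deterministic, with $n\|\mathbf B\|$ bounded and $\mathrm{Tr}\,\mathbf B$ bounded away from zero. Then $\log\det(\mathbf I+\mathbf G\mathbf B\mathbf G^\dagger)$ is asymptotically Gaussian with variance
$$
-\log\big(1-\mathrm{Tr}\,\boldsymbol\Upsilon^2/n\big),\qquad\boldsymbol\Upsilon=w\mathbf B(\mathbf I+w\mathbf B)^{-1},\qquad w+\mathrm{Tr}\,\boldsymbol\Upsilon=n.
$$
The actual variance has the same asymptotics, by Gaussian concentration.

For $\mathcal I_{\ell:\ell}$ we have $w=n_\ell-m$ and $\boldsymbol\Upsilon=(m/n_{\ell-1})\mathbf I$. This gives the first formula.

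For $\mathcal I_{1:\ell}$, $\ell\ge2$, condition on the first $\ell-1$ hops. By (3) and monotonicity, $w=n_\ell-m+o(N)$. Differentiating the limit in (3) at $t=\kappa_{1:\ell-1}$ gives
$$
\mathrm{Tr}\,\boldsymbol\Upsilon^2=m-t\,m'(t)+o(N)=\frac{m\,\alpha_{\ell-1}}{1+\alpha_{\ell-1}}+o(N)
$$
in probability. The conditional variances are uniformly integrable by the Poincaré inequality. By (a) and the martingale decomposition over the hops, their means sum to $\mathrm{Var}\,\mathcal I+o(1)$. This proves the first form of (5), and the sum telescopes to the second. ∎

## Appendix B: Proof of Lemma 3

Let $\mathbf A$ and $\mathbf B$ be the products to the left and right of $\mathbf G_\ell$ in the numerator of (1). Then
$$
\nabla_\ell F_{\mathbf D}=\frac{\mathbf A^\dagger\boldsymbol\Phi\mathbf B^\dagger}{\sqrt{n_1\cdots n_L}},\qquad\boldsymbol\Phi=\varphi'(\mathbf H_{\mathbf D}\mathbf H_{\mathbf D}^\dagger)\mathbf H_{\mathbf D}.\tag{17}
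$$
Hence $\sup|\Gamma^\ell|$ is bounded by a fixed polynomial in the norms of the hops divided by $\sqrt N$. This proves the first bound.

Let $\Omega$ be the event that all hops of $\mathbf G$ and $\mathbf G'$ have norm at most $C\sqrt N$. Conditioning on $\Omega$ changes the expectations in question by $O(e^{-cN})$. The set $\Omega$ is convex in $(\mathbf G,\hat{\mathbf G})$. The conditioned law is thus uniformly log-concave and satisfies Gaussian concentration for Lipschitz functions [16].

A Lipschitz function acts on Hermitian matrices as a Lipschitz map for $\|\cdot\|_F$. So on $\Omega$, measured in Frobenius norm, the matrix (17) is

- bounded by $C$;
- $C/N$-Lipschitz in $\mathbf G$;
- $C$-Lipschitz in $\mathbf D$ for the distance $\max_j\|\mathbf D_j-\mathbf D'_j\|$.

Thus $\Gamma^\ell$ is $C/N$-Lipschitz in $(\mathbf G,\hat{\mathbf G})$ and $C$-Lipschitz in $(\mathbf D,\mathbf D')$. The pairs of configurations have a $1/N$-net with at most $e^{CN\log N}$ points. The sub-Gaussian maximal inequality on this net gives the second bound. ∎

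## Appendix C: Proof of Lemma 4

We use Voiculescu's asymptotic freeness theorem [17] in the following form. For a Haar unitary $\mathbf U$ of growing size and deterministic contractions $\mathbf X_i,\mathbf Y_i$, the normalized trace of $\prod_{i\le k}\mathbf U\mathbf X_i\mathbf U^\dagger\mathbf Y_i$ is uniformly within $o(1)$ in $L^2$ of its free value. The free value is a universal polynomial in the normalized traces of products of the $\mathbf X_i$ and of products of the $\mathbf Y_i$. It vanishes when all $\mathbf X_i,\mathbf Y_i$ are traceless.

By (13), we must show that the couplings $\mathbf G^u$ and $\tilde{\mathbf G}$ give the same $\mathbb E\Gamma^\ell$ up to $o(1)$. On $\Omega$ the spectra lie in a fixed interval. Approximating $\varphi'$ there by a polynomial within $\epsilon$ changes $\Gamma^\ell$ by $O(\epsilon)$, and the complement of $\Omega$ is negligible. So it suffices to take monomials $x^k$ and $x^{k'}$ for $\varphi'$ in the two gradients.

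Divide every hop by $\sqrt N$, and put $\mathbf P=\mathbf A^\dagger\mathbf A$ and $\mathbf Q=\mathbf B\mathbf B^\dagger$. Primes refer to $(\mathbf G',\mathbf D')$. Up to a bounded deterministic factor, $\Gamma^\ell$ is the real part of
$$
\mathrm{tr}\big[\mathbf P(\mathbf C_1\mathbf P)^k(\mathbf P'\mathbf C_2)^{k'}\mathbf P'\mathbf C_3\big],\tag{18}
$$
where
$$
\mathbf C_1=\mathbf G_\ell\mathbf Q\mathbf G_\ell^\dagger,\qquad\mathbf C_2=\mathbf G'_\ell\mathbf Q'\mathbf G_\ell'^\dagger,\qquad\mathbf C_3=\mathbf G'_\ell\mathbf Q'\mathbf Q\mathbf G_\ell^\dagger.
$$
The triple $(\mathbf C_i)$ is jointly unitarily invariant and independent of $(\mathbf P,\mathbf P')$. By asymptotic freeness, the mean of (18) depends on $(\mathbf P,\mathbf P')$, up to $o(1)$, only through the normalized traces of words in these two matrices.

Suppose $\ell<L$. Write $\mathbf P=\mathbf D_\ell^\dagger\mathbf P_0\mathbf D_\ell$ and $\mathbf P'=\mathbf D_\ell'^\dagger\mathbf P'_0\mathbf D'_\ell$. Under any of our couplings, $(\mathbf P_0,\mathbf P'_0)$ is jointly unitarily invariant. Let $\mathbf W=\mathbf D_\ell\mathbf D_\ell'^\dagger$. An alternating product of traceless polynomials in $\mathbf P$ and $\mathbf P'$ has normalized trace
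$$
\mathrm{tr}\prod_i\big[f_i(\mathbf P_0)\,\mathbf W\,g_i(\mathbf P'_0)\,\mathbf W^\dagger\big].
$$
Replacing $\mathbf W$ by the traceless matrix $\mathbf W-q_\ell\mathbf I$ costs $O(|q_\ell|)$, after which the trace is $o(1)$ by asymptotic freeness. Thus $\mathbf P$ and $\mathbf P'$ are asymptotically free.

Their separate spectral limits are deterministic and depend on neither the configurations nor the coupling. So all their mixed moments have limits that do not depend on $u_{\ell+1},\dots,u_L$. We may therefore set these parameters to zero, at a cost of $o(1)$.

If $\ell>1$, the same argument for the adjoint channel, with $(\mathbf Q,\mathbf Q')$ and $q_{\ell-1}$, sets $u_1,\dots,u_{\ell-1}$ to zero. The resulting coupling is $\tilde{\mathbf G}$. ∎

## Appendix D: The Water-Filling Case of (14)

The function $\mathcal I^{\rm wf}$ is a maximum of smooth functions over a compact set. Almost everywhere, its gradient is (17) at $\mathbf D^*$ with
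$$
\boldsymbol\Phi=(\mathbf I+\mathbf H\boldsymbol\Sigma\mathbf H^\dagger)^{-1}\mathbf H\boldsymbol\Sigma=\varphi'_\nu(\mathbf H\mathbf H^\dagger)\mathbf H,\qquad\mathbf H=\mathbf H_{\mathbf D^*}.
$$
Here $\boldsymbol\Sigma$ is the water-filling covariance. Its level $\nu$ solves $p_{\mathbf D^*}(\nu)=\gamma$, where $p_{\mathbf D}(\nu)=T^{-1}\sum_i(\nu-1/\lambda_i)_+$ and the $\lambda_i$ are the nonzero eigenvalues of $\mathbf H_{\mathbf D}^\dagger\mathbf H_{\mathbf D}$.

For fixed $\nu$, the function $p_{\mathbf D}(\nu)$ is $C/N$-Lipschitz in $\mathbf G$ and $C$-Lipschitz in $\mathbf D$ on $\Omega$. Its mean does not depend on $\mathbf D$, and its limit is strictly increasing near $\nu_0$. Apply concentration on the net of Appendix B at $\nu_0\pm\epsilon$. This gives $|\nu-\nu_0|\le\epsilon$ outside an event of probability $O(e^{-cN})$.

That event is negligible, since always $\|\boldsymbol\Phi\|\le\sqrt{\gamma T}/2$. Finally, $\varphi_\nu'\to\varphi_{\nu_0}'$ uniformly as $\nu\to\nu_0$. Hence (14) holds for $\varphi=\varphi_{\nu_0}$ with an error vanishing in $L^2$. ∎

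## Appendix E: Proof of Proposition 3

*Upper bound.* Condition on the convex event that all hops of $\mathbf G$ have norm at most $C\sqrt N$. Its complement contributes $o(1)$. The $\mathcal I_{\mathbf D}$ still have a common mean. By Appendix B, $\mathcal I_{\mathbf D}-\mathcal I_{\mathbf D'}$ is sub-Gaussian with parameter $C\max_j\|\mathbf D_j-\mathbf D'_j\|$. Dudley's inequality bounds the gain by $C\int_0^2\sqrt{N\log(C/\eta)}\,d\eta\le C\sqrt N$.

*Lower bound.* Fix $\epsilon>0$. By (9) and Lemmas 1 and 4, $\mathrm{Cov}(\mathcal I_{\mathbf D},\mathcal I_{\mathbf D'})-\sigma_*^2\to0$ whenever all overlaps tend to zero. So there is $\eta>0$ such that, for large $N$, this difference is at most $\epsilon$ in modulus whenever $\max_j|q_j|\le\eta$. Random sampling and Hoeffding's inequality give a finite set $\mathcal C$ of at least $e^{cN}$ configurations whose pairwise overlaps all satisfy this bound.

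Put $\xi_{\mathbf D}=\mathcal I_{\mathbf D}-\mathbb E\mathcal I$ and
$$
\tau_{\mathbf D,\mathbf D'}=\int_0^1\sum_\ell\mathbb E\big[\Gamma^\ell_{\mathbf D,\mathbf D'}(\mathbf G,\mathbf G^u)\,\big|\,\mathbf G\big]\,du.
$$
Let $X_{\mathbf D}=\sigma_*z_0+\sqrt{\sigma^2-\sigma_*^2}\,z_{\mathbf D}$, where the $z$'s are standard normal variables independent of each other and of $\mathbf G$. Lemmas 1 and 3 give
$$
\Delta:=\mathbb E\max_{\mathbf D,\mathbf D'\in\mathcal C}\big|\tau_{\mathbf D,\mathbf D'}-\mathbb EX_{\mathbf D}X_{\mathbf D'}\big|\le\epsilon+o(1).
$$

We interpolate as in [18], [19]. The Hessian entries of $f(x)=\beta^{-1}\log\sum_{\mathcal C}e^{\beta x_{\mathbf D}}$ have absolute sum at most $2\beta$. By (9),
$$
\Big|\frac d{dt}\mathbb Ef\big(\sqrt t\,\xi+\sqrt{1-t}\,X\big)\Big|=\frac12\Big|\sum_{\mathbf D,\mathbf D'}\mathbb E\big[\partial_{\mathbf D}\partial_{\mathbf D'}f\cdot(\tau_{\mathbf D,\mathbf D'}-\mathbb EX_{\mathbf D}X_{\mathbf D'})\big]\Big|\le\beta\Delta.
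$$
Also $0\le f-\max\le\beta^{-1}\log|\mathcal C|$. Optimizing $\beta$ gives
$$
\mathbb E\max_{\mathcal C}\xi_{\mathbf D}\ge\Big(\sqrt{2(\sigma^2-\sigma_*^2)}-2\sqrt\epsilon-o(1)\Big)\sqrt{\log|\mathcal C|}.
$$
By Proposition 2, the bracket is bounded away from zero for small $\epsilon$. ∎

## Appendix F: Proof of Proposition 5

For the capacity, $\|\boldsymbol\Phi\|\le\sqrt\gamma/2$ for every channel matrix. With primes referring to $(\mathbf G^u,\mathbf D')$, (17) gives
$$
\Gamma^\ell=\frac2R\,\mathrm{Re}\,\mathrm{Tr}\big[\boldsymbol\Phi^\dagger\tilde{\mathbf A}\boldsymbol\Phi'\tilde{\mathbf B}\big],\qquad\tilde{\mathbf A}=\frac{\mathbf A\mathbf A'^\dagger}{n_\ell\cdots n_{L-1}},\qquad\tilde{\mathbf B}=\frac{\mathbf B'^\dagger\mathbf B}{n_1\cdots n_{\ell-1}}.
$$
Let $\Omega$ now be the convex event that all hops of $\mathbf G$ and $\mathbf G^u$ have norm at most $C\sqrt S$. Its complement contributes $O(e^{-cS})$ to $\mathbb E\sup|\Gamma^\ell|$. On $\Omega$ we have $\|\tilde{\mathbf A}\|,\|\tilde{\mathbf B}\|\le C$, and so
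$$
|\Gamma^\ell|\le CN^{-1/2}\min\big(\|\tilde{\mathbf A}\|_F,\|\tilde{\mathbf B}\|_F\big).\tag{19}
$$

Let $\ell\ge2$ and $j=\ell-1$. The $T\times T$ matrix $\tilde{\mathbf B}$ has the form
$$
\tilde{\mathbf B}=n_j^{-1}\,\mathbf B_0'^\dagger\mathbf G_j'^\dagger\mathbf D_j'^\dagger\mathbf D_j\mathbf G_j\mathbf B_0,
$$
where $\mathbf B_0,\mathbf B_0'$ depend only on earlier hops and their norms have bounded moments. Given those hops, $\tilde{\mathbf B}$ is an average of $n_j$ independent terms. Its mean is $uq_j\mathbf B_0'^\dagger\mathbf B_0$, and each entry has variance at most $2\|\mathbf B_0\|^2\|\mathbf B_0'\|^2/n_j$. Hence, for fixed configurations,
$$
\mathbb E\|\tilde{\mathbf B}\|_F\le C\big(|q_j|\sqrt N+N/\sqrt S\big).
$$

On $\Omega$, $\|\tilde{\mathbf B}\|_F$ is $C/\sqrt S$-Lipschitz in the hops and $C\sqrt N$-Lipschitz in the configurations. Concentration on a $1/N$-net, of size at most $e^{CS\log N}$, gives
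$$
\mathbb E\Big[\sup_{\mathbf D,\mathbf D'}\big(\|\tilde{\mathbf B}\|_F-C|q_j|\sqrt N\big)\,\Big|\,\Omega\Big]\le C\big(N/\sqrt S+\sqrt{\log N}\big).
$$
For $\ell=1$, the same argument applies to $\tilde{\mathbf A}$ with the overlap $q_1$.

Insert these bounds into (19) at $(\mathbf D^*,\mathbf D^{*u})$. By (9) and (14),
$$
\mathrm{Var}\,\mathcal I^*\le C\Big(\sum_j\int_0^1\mathbb E|q_j|\,du+\sqrt{\frac NS}+\sqrt{\frac{\log N}N}\Big).
$$
Proposition 4 applies with $d\ge\delta N$, so each integral is at most $C/\log N$. ∎

## References

[1] Z. Zheng, L. Wei, R. Speicher, R. Müller, J. Hämäläinen, and J. Corander, "Outage capacity of Rayleigh product channels: a free probability approach," arXiv:1502.05516.

[2] R. R. Müller, "On the asymptotic eigenvalue distribution of concatenated vector-valued fading channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] X. Zhang and S. Song, "Asymptotic mutual information analysis for double-scattering MIMO channels: a new approach by Gaussian tools," arXiv:2207.12709.

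[4] V. Gorin and Y. Sun, "Gaussian fluctuations for products of random matrices," arXiv:1812.06532.

[5] A. L. Moustakas, G. C. Alexandropoulos, and M. Debbah, "Reconfigurable intelligent surfaces and capacity optimization: a large system analysis," *IEEE Trans. Wireless Commun.*, vol. 22, 2023.

[6] S. Zhang and R. Zhang, "Capacity characterization for intelligent reflecting surface aided MIMO communication," *IEEE J. Sel. Areas Commun.*, vol. 38, 2020.

[7] Y. Hama *et al.*, "Scalable and near-optimal discrete phase shift optimization for reconfigurable intelligent surfaces with over 20,000 elements," arXiv:2603.29144.

[8] J. Vidal Alegría and O. Edfors, "On the closed-form (un-)solvability of RIS capacity optimization in MISO/SIMO," arXiv:2612.05518.

[9] X. Qian, M. Di Renzo, J. Liu, A. Kammoun, and M.-S. Alouini, "Beamforming through reconfigurable intelligent surfaces in single-user MIMO systems: SNR distribution and scaling laws in the presence of channel fading and phase noise," arXiv:2005.07472.

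[10] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[11] W.-K. Chen, M. Handschy, and G. Lerman, "On the energy landscape of the mixed even $p$-spin model," *Probab. Theory Related Fields*, vol. 171, 2018.

[12] R. Eldan, "A simple approach to chaos for $p$-spin models," *J. Stat. Phys.*, vol. 181, 2020.

[13] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*. Cambridge Univ. Press, 2012.

[14] P. Sarnak and X. Xue, "Bounds for multiplicities of automorphic representations," *Duke Math. J.*, vol. 64, 1991.

[15] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur, "A new approach for mutual information analysis of large dimensional multi-antenna channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[17] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*. Springer, 2017.

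[18] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv:math/0510424.

[19] I. Nourdin, G. Peccati, and F. Viens, "Comparison inequalities on Wiener space," *Stochastic Process. Appl.*, vol. 124, 2014.
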